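# Minimax Resistant Regression for Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately regression coefficients can be estimated when an adversary replaces $m$ of the $n$ responses, for an arbitrary fixed design and an arbitrary seminorm as the loss. For each set of $k$ observations, choose linear unbiased estimators that ignore it, and let $\Gamma(k)$ be the smallest possible expected maximal error of such a family. Over sub-Gaussian errors, the minimax risk is $\Gamma(2m)$ up to an absolute constant. The main result is that independent normal errors are hardly easier: for every $\eta>0$ there is a constant $K$ such that their minimax risk is at least of order $n^{-\eta}\Gamma(\lfloor m/K\rfloor)$. No condition is placed on leverage, dimension or general position. One estimator attains the rate $\Gamma(2m)$ for all $m$ at once, up to a logarithmic factor. It has the maximum breakdown point and equals least squares on clean data with high probability. The lower bound rests on a new theorem on differences of two normal vectors.

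**Keywords:** Breakdown point, efficiency, fixed design, leverage, minimax risk, Poincaré inequality, resistance.

## 1 Introduction

Consider the linear model
$$y=X\beta+\epsilon,$$
where $X$ is a fixed $n\times d$ matrix of rank $d$ and $\epsilon$ is a vector of errors. An adversary inspects $y$ and replaces at most $m$ of its entries. Least squares is efficient when $m=0$ and can have unbounded error when $m=1$.

Sun, Mao and Zhou (2021) showed that capped least squares with a growing cap has, asymptotically, both the efficiency of least squares and the maximum breakdown point. Their efficiency theorem needs bounded design points and $n$ of order at least $d^3$. Their breakdown theorem says that the error under contamination is finite, but not how large it is.

Leverage is the obstacle to saying more. Morgenthaler (1991) and Stefanski (1991) observed that it can make resistant estimators arbitrarily inefficient in finite samples, and Huber (1983) studied minimax protection against it asymptotically. Recent finite-sample rates assume a random design with a regular distribution (Gao, 2020; Pensia, Jog and Loh, 2020; Diakonikolas et al., 2026). Chen et al. (2020) allow arbitrary covariates, but their outliers fall at random and their bounds are worst-case over designs.

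General decision theory leaves a gap too. For a linear functional on a convex parameter set, two-point lower bounds are sharp up to a constant (Donoho, 1994). Outliers lead to a union of $\binom nm$ subspaces, and on such sets two-point bounds can fail (Cai and Low, 2004). The guarantee of Juditsky and Nemirovski (2020) for unions loses a power of the logarithm of the number of sets, which here is a power of $m$.

This suggests the following question. For a given design, what is the smallest achievable error under $m$ outliers, and can it be achieved without giving up efficiency? This paper answers both parts. The answer to the first is sharp up to an absolute constant for the class of sub-Gaussian errors. For independent normal errors it is sharp up to a factor $n^{\eta}$ and a constant multiple of $m$.

The last statement is the difficult one. An estimator that knows the errors are exactly normal can search the residuals for any nonlinear trace of the adversary. We show that on no design can this gain a power of $n$, once $m$ is allowed to change by a constant factor.

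Section 2 introduces the rate and the estimator. Section 3 states the minimax results. Section 4 evaluates the rate in examples, and Section 5 discusses limitations. All proofs are in the appendix.

**Notation.** The loss $\|\cdot\|$ is a fixed nonzero seminorm on $\mathbb R^d$, such as $|c^{\mathsf T}b|$, $\|b\|_\infty$ or $\|Xb\|_2$. A vector $e$ is $k$-sparse if its number $\|e\|_0$ of nonzero entries is at most $k$. We write $\Pi=I-X(X^{\mathsf T}X)^{-1}X^{\mathsf T}$, and $g$ is a standard normal vector in $\mathbb R^n$. A random vector $v$ is $\sigma$-sub-Gaussian if $\mathbb E e^{\langle t,v\rangle}\le e^{\sigma^2\|t\|_2^2/2}$ for all $t$. Its coordinates may be asymmetric and dependent. Constants $C,c>0$ are absolute unless stated otherwise.

## 2 Methodology

We start with the quantity that governs the problem.

**Definition 1 (Resistant Width).** A seminorm $N$ on $\mathbb R^n$ is *$k$-resistant* if
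$$N(Xb+e)\ge\|b\|\quad\text{for all }b\in\mathbb R^d\text{ and all }k\text{-sparse }e.$$
The *resistant width* $\Gamma(k)$ is the infimum of $\mathbb EN(g)$ over such $N$, and is $\infty$ if there is none.

For the loss $|c^{\mathsf T}b|$, the Hahn–Banach theorem gives
$$\Gamma(k)=\min_{(u_S)}\ \mathbb E\max_{|S|=k}|u_S^{\mathsf T}g|,\qquad X^{\mathsf T}u_S=c,\quad u_S=0\text{ on }S. \tag{1}$$
Thus $u_S^{\mathsf T}y$ is a linear unbiased estimator that ignores the observations in $S$, and these estimators are chosen jointly. When $k=0$, (1) is the Gauss–Markov problem.

The width $\Gamma(k)$ is finite exactly when $\|Xb\|_0\le k$ implies $\|b\|=0$, since a large multiple of the Euclidean norm is then $k$-resistant. In that case the infimum is attained by some $N_k$. Let $m^*$ be the largest $m$ with $\Gamma(2m)<\infty$, and assume $m^*\ge1$. Put
$$N_*=\max_{1\le m\le m^*}\frac{N_{2m}}{\Gamma(2m)\sqrt{\log(m+2)}}.$$

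Fix a resistance parameter $\tau>0$. Given data $y$, minimize
$$\max\{N_*(\Pi(y-e)),\ \tau\sigma\}\quad\text{over }m^*\text{-sparse }e.$$
Let $\widehat e$ be a sparsest minimizer, with ties broken as a function of $\Pi y$, and define
$$\widehat\beta_\tau(y)=\widehat\beta_{\rm OLS}(y-\widehat e).$$
The estimator corrects as few responses as it takes to make the residuals acceptable. It is regression equivariant and does not use $m$.

**Theorem 1 (Resistance and Efficiency).**

(a) At every $y$, the breakdown point of $\widehat\beta_\tau$ under replacement of responses is $(m^*+1)/n$. No regression equivariant estimator has a larger one.

(b) Let $\epsilon$ be $\sigma$-sub-Gaussian. With probability at least $1-4e^{-c\tau^2}$, we have $\widehat\beta_\tau(y)=\widehat\beta_{\rm OLS}(y)$ and, simultaneously for all $m\le m^*$ and all $m$-sparse $e$,
$$\|\widehat\beta_\tau(y+e)-\widehat\beta_{\rm OLS}(y)\|\le2\tau\sigma\sqrt{\log(m+2)}\;\Gamma(2m).$$

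If the loss is a norm and the design is in general position, the value in (a) is the familiar $\lfloor(n-d+2)/2\rfloor/n$. By (b), letting $\tau\to\infty$ at any speed gives asymptotic equivalence with least squares along every sequence of designs.

Part (b) also covers corrupted rows of $X$, provided these are chosen independently of $\epsilon$ and the observed design has full rank. Apply it to the observed design, whose width at $2m$ is at most the clean width at $3m$.

Capped least squares can be much less accurate.

**Proposition 1.** Let $d=1$, $\|b\|=|b|$ and $1\le m\le n/4$. Let $x_i=4\sqrt n$ for $i\le m$ and $x_i=1$ otherwise. Then $\Gamma(k)\le C(n^{-1/2}+k\sqrt{\log n}/n)$ for $k\le n/4$. Yet for every $y$ and every cap $\tau_0$, one can replace $m$ responses so that capped least squares errs by at least $\frac12\tau_0\sqrt{m/n}$.

For $\tau_0\ge\sigma$ and $m$ of order $\sqrt{n/\log n}$, this is a loss by a factor $n^{1/4-o(1)}$.

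## 3 Minimax Properties

For an estimator $T$, let
$$\mathcal E_m(\beta,\epsilon)=\sup_{\|e\|_0\le m}\|T(X\beta+\epsilon+e)-\beta\|.$$
Let $R_{\rm N}(m)=\inf_T\sup_\beta\mathbb E\,\mathcal E_m(\beta,\epsilon)$ for $\epsilon\sim\mathcal N(0,\sigma^2I)$. Define $R_{\rm SG}(m)$ in the same way, with the supremum also taken over all $\sigma$-sub-Gaussian laws. Clearly $R_{\rm N}\le R_{\rm SG}$. Both are infinite for $m>m^*$.

**Theorem 2 (Sub-Gaussian Errors).** For every design, every loss and every $m\le m^*$,
$$\sigma\Gamma(2m)\le R_{\rm SG}(m)\le C\sigma\Gamma(2m).$$

The least favorable errors in Theorem 2 are dependent and tailored to the design. The main theorem shows that nearly the same bound holds in the textbook model.

**Theorem 3 (Normal Errors).** For every $\eta\in(0,1)$ there are $K$, $n_0$ and $c_\eta>0$ with the following property. For $n\ge n_0$, every design, every loss, every $m\le m^*$ and every estimator,
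$$\sup_\beta\ \mathbb P\Big\{\mathcal E_m(\beta,\epsilon)\ge c_\eta\,\sigma\,n^{-\eta}\,\Gamma(\lfloor m/K\rfloor)\Big\}\ge c_\eta,\qquad\epsilon\sim\mathcal N(0,\sigma^2I).$$
Consequently,
$$c_\eta^2\,\sigma\,n^{-\eta}\,\Gamma(\lfloor m/K\rfloor)\le R_{\rm N}(m)\le C\sigma\Gamma(2m).$$

For comparison, take the loss $|c^{\mathsf T}b|$, and let $\sigma v_k$ be the largest standard error of least squares after deleting $k\ge1$ observations. Deleting a fixed set gives a lower bound of order $\sigma v_k$, and a union bound gives $\Gamma(k)\le Cv_k\sqrt{k\log n}$. Theorem 3 locates the risk inside this polynomially wide range for each design.

To prove a lower bound, we need two normal error vectors whose difference can be explained by a change of $\beta$ and a few outliers. The following theorem supplies them.

**Theorem 4 (Two Normal Vectors).** For every $\eta\in(0,1)$ there are $K$, $n_0$, $c_\eta>0$ and real numbers $A_1,\dots,A_K$ with the following property. Let $n\ge n_0$, and let $Z\in\mathbb R^n$ be 1-sub-Gaussian with finitely many values. Then there are a number $\lambda\ge n^{-\eta}$ and jointly distributed $W,Z_1,\dots,Z_K$, each $Z_w$ having the law of $Z$, such that:

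(a) each of the two vectors $W\pm\lambda\sum_wA_wZ_w$ is within total variation distance $1/n$ of $\mathcal N(0,I)$;

(b) $\mathbb E\|\sum_wA_wh(Z_w)\|\ge c_\eta\,\mathbb E\|h(Z)\|$ for every vector-valued map $h$ and every seminorm.

Part (b) rules out a combination that simply cancels. Theorem 4 is related to the convexity problem of Talagrand (1995), who showed that two summands do not suffice there. Hua, Song and Tudose (2026) resolved that problem with more summands. A statistical lower bound has only two available, and their result is not used here.

The proof has three steps.

1. We write the law of $Z$ as a mixture of laws that satisfy a Poincaré inequality after smoothing, and whose means are much shorter than $Z$. This is in the spirit of Austin (2018). It uses the envelope method of Anantharam et al. (2013) and the link between maximal correlation and Poincaré inequalities (Klartag and Ordentlich, 2025).
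2. Within one component, we combine independent copies so that odd cumulants vanish, and cancel the others with an independent polynomial in normal variables. Moment matching goes back to Lepski, Nemirovski and Spokoiny (1999). The expansion that we use is related to those of Barbour (1986) and Fathi (2021).
3. We repeat the argument on the component means.

## 4 Examples

**Location.** Let $X$ be a column of ones. Averaging (1) over permutations shows that $u_S$ may be taken uniform off $S$. Hence $\Gamma(k)$ has order $n^{-1/2}+(k/n)\sqrt{\log(n/k)}$ for $1\le k\le n/2$. Under normal errors, the median has risk of order $\sigma(n^{-1/2}+m/n)$ for $m\le n/4$. So the factor $n^{-\eta}$ in Theorem 3 cannot be replaced by a constant.

**High leverage without masking.** Let $\pi_i=\sqrt{\Pi_{ii}}$, so that $1-\pi_i^2$ is the leverage of observation $i$. Assume all $\pi_i>0$, and define the convex program
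$$\omega(m)=\min\Big\{\|u\|_2+m\max_i\frac{|u_i|}{\pi_i}:\ X^{\mathsf T}u=c\Big\}.$$

**Proposition 2.** Let $1\le m\le n/2$. Suppose every principal submatrix of order $2m$ of the residual correlation matrix $(\Pi_{ij}/\pi_i\pi_j)$ has its eigenvalues in $[1/\Lambda,\Lambda]$. Then, for the loss $|c^{\mathsf T}b|$,
$$\frac{\omega(m)}{C\sqrt{\Lambda\log 2n}}\le\Gamma(2m)\le C\Lambda\sqrt{\log 2n}\;\omega(m).$$

Leverages may be arbitrarily close to one here. Since $\omega(m/K)\ge\omega(m)/K$, the constant $K$ is harmless. For bounded $\Lambda$ and $m\to\infty$, we obtain $R_{\rm N}(m)=\sigma\,\omega(m)\,n^{o(1)}$.

## 5 Discussion

For every design, the cost of outliers is described by one Gaussian width, and the efficiency of least squares can be kept at a small additional price. The results are statistical: no polynomial-time algorithm for $\widehat\beta_\tau$ is claimed. The upper bounds assume sub-Gaussian errors, and Theorem 1 uses a bound on their scale. The lower bounds use the adversary's knowledge of the clean responses, as the definition of the breakdown point does. It remains open whether Theorem 3 holds with $\Gamma(2m)$ itself and only a logarithmic loss.

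# Appendix

By scaling, we take $\sigma=1$. Minimizers are chosen measurably, and probability spaces are complete.

## S.1 Proofs for Resistance and Efficiency

A seminorm $N$ has Lipschitz constant at most $\sqrt{\pi/2}\,\mathbb EN(g)$. With the Arzelà–Ascoli theorem, this shows that $N_k$ exists. With the Gaussian Poincaré inequality, it gives
$$\mathbb EN(g)^2\le3\{\mathbb EN(g)\}^2.\tag{S.1}$$
We also use Talagrand's comparison theorem in its tail form (Vershynin, 2018, Sections 8.5–8.6): for 1-sub-Gaussian $v$ and $t\ge1$,
$$\mathbb P\{N(v)>Ct\,\mathbb EN(g)\}\le2e^{-t^2}.\tag{S.2}$$

**Proof of Theorem 1.** Let $\tilde y=y+e$ with $\|e\|_0\le m\le m^*$, and let $\widehat e$ be computed from $\tilde y$. Put $\rho=\max\{N_*(\Pi y),\tau\}$. Since $e$ is a competitor, $N_*(\Pi(\tilde y-\widehat e))\le\rho$. Therefore the vector
$$X\{\widehat\beta_\tau(\tilde y)-\widehat\beta_{\rm OLS}(y)\}+(\widehat e-e)=\Pi y-\Pi(\tilde y-\widehat e)$$
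has $N_*$-seminorm at most $2\rho$.

The vector $\widehat e-e$ is $2m^*$-sparse, so the change in the estimate is at most $2\rho\sqrt{\log(m^*+2)}\,\Gamma(2m^*)$. Conversely, if $m>m^*$, some $b$ with $\|b\|>0$ has $Xb=e-e'$ with $e,e'$ both $m$-sparse. Any equivariant $T$ then has $T(y+te)-T(y+te')=tb$ for all $t$, and so breaks down. This proves (a).

If $N_*(\Pi\epsilon)\le\tau$, then $e$ is itself a minimizer, so $\|\widehat e\|_0\le m$. This gives both conclusions of (b). Finally, $\Pi\epsilon$ is 1-sub-Gaussian, so (S.2) gives, for $t\ge2$,
$$\mathbb P\{N_*(\Pi\epsilon)>Ct\}\le\sum_{m\ge1}2(m+2)^{-t^2}\le4\cdot3^{-t^2}.$$
Smaller values of $\tau$ are covered by decreasing $c$. ∎

**Proof of Proposition 1.** For the first claim, take $u_S$ uniform on $\{i>m\}\setminus S$ in (1).

For the second, let $b_0$ minimize $f(b)=\frac12\sum_{i>m}\min\{(y_i-b)^2,\tau_0^2\}$. The function $f(b)-nb^2/2$ is concave, so $f(b)\le f(b_0)+n(b-b_0)^2/2$. Choose $b_1=b_0\pm\frac34\tau_0\sqrt{m/n}$ on the side away from $\beta$, and replace $y_i$ by $x_ib_1$ for $i\le m$. The capped loss at $b_1$ is less than $f(b_0)+m\tau_0^2/2$. It is at least this value whenever $|b-b_1|>\tau_0/(4\sqrt n)$. Every minimizer is therefore within $\tau_0/(4\sqrt n)$ of $b_1$. ∎

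## S.2 Proofs for Minimax Risks

We first need a dual description of the width.

**Lemma S.1 (Duality).** Let $\Gamma(k)<\infty$ and $0<\delta<1$. There is a 1-sub-Gaussian $Z$ with finitely many values, of the form $Z=Xb(Z)+e(Z)$ with $e(Z)$ $k$-sparse, such that
$$\mathbb E\|b(Z)\|\ge(1-\delta)\Gamma(k),\qquad\mathbb E\|b(Z)\|^2\le3\Gamma(k)^2.$$

*Proof.* Choose a finite symmetric set $\Phi\subset\mathbb R^d$ with $(1-\delta)\|b\|\le\max_{\phi\in\Phi}\phi^{\mathsf T}b\le\|b\|$ for all $b$. For each label $l=(S,\phi)$ with $|S|=k$ and $\phi\in\Phi$, let
$$\mathcal U_l=\{u:\ X^{\mathsf T}u=\phi,\ u=0\text{ on }S\}.$$
This set is nonempty because $\Gamma(k)<\infty$.

Given $u_l\in\mathcal U_l$, put $f(v)=\max_lu_l^{\mathsf T}v$. Then $\{f(v)+f(-v)\}/(2-2\delta)$ is a $k$-resistant seminorm. Hence $\mathbb Ef(g)\ge(1-\delta)\Gamma(k)$.

Let $\mathcal K$ be the set of arrays $z=(\mathbb E[g\,1(L=l)])_l$, where $L$ is a random label jointly distributed with $g$. It is convex, and it is compact by weak compactness of the kernels $\mathbb P(L=l\mid g)$. Moreover $\mathbb Ef(g)=\max_{z\in\mathcal K}\sum_lu_l^{\mathsf T}z_l$. By the minimax theorem, some $z\in\mathcal K$ satisfies
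$$\sum_lu_l^{\mathsf T}z_l\ge(1-\delta)\Gamma(k)\quad\text{for all }u_l\in\mathcal U_l.$$

A linear function that is bounded below on an affine space is constant there. So $z_l=Xb_l+e_l$ with $e_l$ supported on $S$, and $u_l^{\mathsf T}z_l=\phi^{\mathsf T}b_l\le\|b_l\|$. Labels of probability zero have $z_l=0$ and may be dropped.

Let $Z=\mathbb E[g\mid L]$, which equals $z_l/\mathbb P(L=l)$ when $L=l$, and put $b(Z)=b_l/\mathbb P(L=l)$. If several labels give the same value of $Z$, use the one for which this has the largest seminorm. The first inequality follows. By Jensen's inequality, $Z$ is 1-sub-Gaussian and
$$\mathbb E\|b(Z)\|^2\le\mathbb EN_k(Z)^2\le\mathbb EN_k(g)^2.$$
Now apply (S.1). ∎

**Lemma S.2 (Two Explanations).** Let $(W,\Delta,e)$ be random with $\|e\|_0\le2m$, and put $Y=X\Delta+e$. Let $B\sim\mathcal N(0,t^2I_d)$ be independent of them. For every estimator,
$$\mathcal E_m(B-\Delta,W+Y)+\mathcal E_m(B+\Delta,W-Y)\ge2\|\Delta\|.$$
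As $t\to\infty$, the total variation distance between $(B\mp\Delta,W\pm Y)$ and $(B,W\pm Y)$ tends to zero.

*Proof.* Write $e=e_++e_-$ with both parts $m$-sparse. Then
$$X(B-\Delta)+(W+Y)-2e_+=X(B+\Delta)+(W-Y)+2e_-.$$
The estimator sees the same data under two parameters at distance $2\|\Delta\|$, which gives the inequality. For the limit, condition on $(W,\Delta,e)$ and use dominated convergence. ∎

If $m>m^*$, we can take $W=g$, $Y=0$ and $\|\Delta\|$ arbitrarily large. So both risks are then infinite.

**Proof of Theorem 2.** Let $(T,e')$ minimize $N_{2m}(\tilde y-XT-e')$ over $T$ and $m$-sparse $e'$. The triangle inequality and resistance give $\|T-\beta\|\le2N_{2m}(\epsilon)$. The upper bound follows from (S.2).

For the lower bound, take $Z$ from Lemma S.1 with $k=2m$. Apply Lemma S.2 with $W=0$, $Y=Z$ and $\Delta=b(Z)$. Its inequality survives if both terms are truncated at $2\max\|b(Z)\|$. Take expectations and let $t\to\infty$. Since $\pm Z$ are 1-sub-Gaussian, we get $2R_{\rm SG}(m)\ge2(1-\delta)\Gamma(2m)$. Let $\delta\to0$. ∎

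**Proof of Theorem 3.** Here constants depend on $\eta$. Take $Z$ from Lemma S.1 with $k=\lfloor m/K\rfloor$ and $\delta=1/2$, and apply Theorem 4. Put
$$\Delta=\lambda\sum_wA_wb(Z_w),\qquad e=\lambda\sum_wA_we(Z_w).$$
Then $e$ is $m$-sparse, $\mathbb E\|\Delta\|\ge c\lambda\Gamma(k)$ and $\mathbb E\|\Delta\|^2\le C\lambda^2\Gamma(k)^2$. By the Paley–Zygmund inequality, $\|\Delta\|\ge c_1\lambda\Gamma(k)$ with probability at least $c_2$. Lemma S.2 and Theorem 4(a) now give
$$c_2\le2\sup_\beta\mathbb P\{\mathcal E_m(\beta,g)\ge c_1\lambda\Gamma(k)\}+2/n.$$
This proves the claim for large $n$. ∎

## S.3 Proof of Theorem 4

Set
$$s=n^{-\eta/4},\qquad P=\lceil8/\eta\rceil,\qquad D=\lceil16/\eta\rceil.$$
Fix nonzero numbers $a_1,\dots,a_J$, depending only on $P$, with
$$\sum_ja_j=1,\qquad\sum_ja_j^p=0\quad\text{for odd }p\text{ with }3\le p\le P.\tag{S.3}$$
They exist because the matrix $(r^{2i-1})_{i,r\le P}$ is invertible. Indeed, there are integers $n_r$ such that $\sum_rn_rr^{2i-1}$ vanishes for $2\le i\le P$ but not for $i=1$. Take $|n_r|$ copies of $\operatorname{sign}(n_r)\,r$, and rescale.

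Call a random vector $\Xi$ *Poincaré* if $\operatorname{Var}F(\Xi)\le2\,\mathbb E\|\nabla F(\Xi)\|_2^2$ for all locally Lipschitz $F$ with $F(\Xi)\in L^2$. This property is preserved by forming independent tuples. We use two lemmas, proved in Section S.4.

**Lemma S.3 (Decomposition).** Let $Z$ be a 1-sub-Gaussian function of a finitely valued label $L$, independent of $g$. There is a finitely valued $U$, jointly distributed with $L$, such that $sZ+g$ is Poincaré conditionally on each value of $U$, and
$$\mathbb E\|\mathbb E[Z\mid U]\|_2^2\le2s^2\,\mathbb E\|Z\|_2^2.$$

**Lemma S.4 (One Component).** Let $Z$ be finitely valued, with $sZ+g$ Poincaré. Let $Y=\sum_ja_j(Z_j-\mathbb EZ)$ for independent copies $Z_j$. For $n\ge n_0(\eta)$ there is $W$, independent of the $Z_j$, such that both $W\pm s^3Y$ are within total variation distance $n^{-5/4}$ of $\mathcal N(0,2I)$.

**Proof of Theorem 4.** Start from $U_0=Z$ and apply Lemma S.3 repeatedly. This gives a Markov chain $U_0,\dots,U_D$ and vectors $Z^{(i)}=\mathbb E[Z\mid U_i]$, each 1-sub-Gaussian by Jensen's inequality. Given $U_i$, the vector $sZ^{(i-1)}+g$ is Poincaré and $Z^{(i-1)}$ has mean $Z^{(i)}$. Since $\mathbb E\|Z\|_2^2\le n$ and $2s^2\le s$ for large $n$,
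$$\mathbb E\|Z^{(D)}\|_2^2\le s^Dn\le n^{-3}.$$

*Construction.* Label a $J$-ary tree of height $D$. The root $o$ receives a copy of $U_D$. Given the label of a node at height $i$, its children receive independent labels from the conditional law of $U_{i-1}$ given $U_i$. Let $Z_v$ be the corresponding value of $Z^{(i)}$ at a node $v$ of height $i$. Each of the $K=J^D$ leaves carries a copy of $Z$.

Put $A_o=1$, and $A_{vj}=a_jA_v$ for the $j$th child $vj$ of $v$. For an internal node, let $Y_v=\sum_ja_j(Z_{vj}-Z_v)$. By (S.3), the sum telescopes:
$$\sum_{v\text{ internal}}A_vY_v=\sum_{w\text{ leaf}}A_wZ_w-Z_o.$$
Given all labels, draw the $W_v$ independently, each with the law that Lemma S.4 provides for the label of $v$.

*Part (a).* Fix a sign, condition on the root label, and put $G_v=W_v\pm s^3Y_v$. Process the internal nodes in order of increasing height. When $v$ is processed, the other unprocessed $G_{v'}$ are functions of their own $W_{v'}$ and of labels that are not strictly below $v$. Conditionally on all of these, $G_v$ is within $n^{-5/4}$ of $\mathcal N(0,2I)$. It can therefore be replaced by an independent normal vector at that cost. In total, $(G_v)$ is within $Kn^{-5/4}$ of an independent normal family.

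Put $H^2=2\sum_{v\text{ internal}}A_v^2$, $W=H^{-1}\sum_vA_vW_v$ and $\lambda=s^3/H$. Then
$$W\pm\lambda\sum_wA_wZ_w=H^{-1}\sum_vA_vG_v\pm\lambda Z_o.$$
Its distance from $\mathcal N(0,I)$ is at most $Kn^{-5/4}+\mathbb E\|Z_o\|_2$. For large $n$ this is at most $1/n$, and $\lambda\ge n^{-\eta}$.

*Part (b).* Let $h_v$ be the value of $\mathbb E[h(Z)\mid U_i]$ at a node $v$ of height $i$, and let $\Delta=\sum_wA_wh(Z_w)$. Telescoping as before,
$$\Delta=h_o+\sum_{v\ne o}A_v(h_v-h_{{\rm parent}(v)}).$$
Let $o=v_0,\dots,v_D$ be the path of first children. Given the labels of $v_0,\dots,v_r$, every increment other than those at $v_1,\dots,v_r$ has mean zero. So the conditional mean of $\Delta$ is
$$h_o+\sum_{i=1}^ra_1^i(h_{v_i}-h_{v_{i-1}}).$$
Its expected seminorm is at most $\mathbb E\|\Delta\|$ for each $r$. Hence $\mathbb E\|h_o\|\le\mathbb E\|\Delta\|$ and $\mathbb E\|h_{v_i}-h_{v_{i-1}}\|\le2|a_1|^{-i}\mathbb E\|\Delta\|$. Summing proves (b), because $h_{v_D}$ has the law of $h(Z)$. ∎

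## S.4 Proof of Technical Results

**Proof of Lemma S.3.** For a law $\nu$ of the label, let $\mathsf H(\nu)$ be its entropy. Let $\mathsf I(\nu)$ be the mutual information between the label and $O=sZ+g$. Among finite mixtures $\sum_uq_u\nu_u$ equal to the law $\mu$ of $L$, choose one that maximizes
$$\sum_uq_u\{\mathsf H(\nu_u)-2\mathsf I(\nu_u)\}.$$
A maximizer exists, because the convex hull of the graph of a continuous function on a simplex is compact. Let $U$ be the index of the component.

Comparison with the trivial mixture gives
$$\sum_uq_u{\rm KL}(\nu_u\,\|\,\mu)=\mathsf H(\mu)-\sum_uq_u\mathsf H(\nu_u)\le2\mathsf I(\mu)\le s^2\,\mathbb E\|Z\|_2^2.$$
The entropy inequality and sub-Gaussianity give $\langle t,\mathbb E_{\nu_u}Z\rangle\le{\rm KL}(\nu_u\|\mu)+\|t\|_2^2/2$. Taking $t=\mathbb E_{\nu_u}Z$ and averaging proves the bound on the means.

Now fix a component $\nu$ and a function $f$ of the label with $\mathbb E_\nu f=0$. Split $\nu$ equally into $(1\pm tf)\nu$. As $t\to0$, this lowers the average entropy by $\frac12t^2\,\mathbb E_\nu f^2+o(t^2)$. It multiplies the density of $O$ by the bounded factors $1\pm t\,\mathbb E_\nu[f\mid O]$, so it lowers the average information by $\frac12t^2\,\mathbb E_\nu(\mathbb E_\nu[f\mid O])^2+o(t^2)$. Maximality forces
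$$\mathbb E_\nu(\mathbb E_\nu[f\mid O])^2\le\tfrac12\,\mathbb E_\nu f^2.$$
The adjoint operator on centered functions has the same norm, so $\operatorname{Var}\mathbb E[F(O)\mid L]\le\frac12\operatorname{Var}F(O)$ under $\nu$. The Gaussian Poincaré inequality, applied given $L$, yields
$$\operatorname{Var}F(O)\le\mathbb E\|\nabla F(O)\|_2^2+\tfrac12\operatorname{Var}F(O).\qquad∎$$

The proof of Lemma S.4 needs three lemmas on cumulants. In the rest of this section, $A\lesssim B$ means $A\le C(\log n)^CB$, where $C$ depends only on $\eta$ and on the moment order $q$ involved.

Write $\kappa_p(V)$ for the $p$th cumulant tensor of $V$. For a symmetric tensor $Q$ of order $p\ge2$, let $\|Q\|_\flat$ be the largest operator norm of its $n^r\times n^{p-r}$ flattenings, $1\le r<p$. The case $r=1$ shows that $\|Q\|_F\le\sqrt n\,\|Q\|_\flat$.

Call a centered $V\in\mathbb R^n$ *$\alpha$-regular* if $V=\Psi(\Xi)$, where $\Xi$ is Poincaré, $\Psi$ is a polynomial map, and $(\mathbb E\|\nabla\Psi(\Xi)\|_{\rm op}^q)^{1/q}\lesssim\alpha$ for each fixed $q$. A sum of boundedly many independent $\alpha$-regular vectors is $\alpha$-regular.

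**Lemma S.5 (Regular Vectors).** Let $V$ be $\alpha$-regular. Then $\|\kappa_p(V)\|_\flat\lesssim\alpha^p$ for $2\le p\le P$. For smooth $F:\mathbb R^n\to\mathbb R^n$ with bounded derivatives,
$$\Big|\mathbb E\langle V,F(V)\rangle-\sum_{r=1}^{P-1}\frac{\langle\kappa_{r+1}(V),\mathbb E\nabla^rF(V)\rangle}{r!}\Big|\lesssim\sqrt n\,\alpha^{P+1}\sup\|\nabla^PF\|_F.\tag{S.4}$$

*Proof.* Norms of tensor-valued functions are Frobenius norms. Suppose $\mathbb Ef(\Xi)=0$. We claim that $\|f\|_{L^q}\le C_q\|\nabla f\|_{L^q}$ for $q=2,4,8,\dots$. For $q=2$, sum the Poincaré inequality over coordinates. For larger $q$, apply it to $\|f\|_F^{q/2}$ and use Hölder's inequality:
$$\|f\|_{L^q}^q\le\|f\|_{L^{q/2}}^q+\tfrac12q^2\|f\|_{L^q}^{q-2}\|\nabla f\|_{L^q}^2.$$
The claim follows by induction.

By the chain rule and Hölder's inequality, $\|G(V)\|_{L^q}\lesssim\alpha\|\nabla G(V)\|_{L^{2q}}$ whenever $\mathbb EG(V)=0$. Iterating, for $r\le P$,
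$$\mathbb E\nabla^jG(V)=0\ \ (0\le j<r)\quad\Longrightarrow\quad\|G(V)\|_{L^2}\lesssim\alpha^r\sup\|\nabla^rG\|_F.\tag{S.5}$$

Let $\psi$ be the cumulant generating series of $V$. Define the Appell tensors $\mathcal A_r$, which Liu and Li (2022) also use under a Poincaré inequality, by the formal identity
$$e^{\langle\xi,x\rangle-\psi(\xi)}=\sum_r\frac{\langle\mathcal A_r(x),\xi^{\otimes r}\rangle}{r!}.$$
Differentiating and taking expectations gives $\mathbb E[V\otimes\mathcal A_r(V)]=\kappa_{r+1}$. For symmetric $Q$, it also shows that $\mathbb E\nabla^j\langle Q,\mathcal A_r\rangle(V)$ equals $r!\,Q$ if $j=r$ and vanishes otherwise.

By (S.5), $\|\langle Q,\mathcal A_r(V)\rangle\|_{L^2}\lesssim\alpha^r\|Q\|_F$. So the $n^r\times n^{r'}$ matrix $M_{rr'}=\mathbb E[\mathcal A_r(V)\otimes\mathcal A_{r'}(V)]$ has operator norm $\lesssim\alpha^{r+r'}$. As formal series,
$$\psi(\xi+\zeta)-\psi(\xi)-\psi(\zeta)=\log\Big(1+\sum_{r,r'\ge1}\frac{\langle\xi^{\otimes r},M_{rr'}\zeta^{\otimes r'}\rangle}{r!\,r'!}\Big).$$
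Compare terms of bidegree $(r,p-r)$. The corresponding flattening of $\kappa_p$ is a fixed linear combination of Kronecker products of the matrices $M$, of total degree $p$, multiplied on each side by the orthogonal projection onto symmetric tensors. This proves the first assertion.

For (S.4), let
$$G(x)=F(x)-\sum_{r=0}^{P-1}\frac{(\mathbb E\nabla^rF(V))[\mathcal A_r(x)]}{r!}.$$
It satisfies the hypothesis of (S.5) with $r=P$, and $\nabla^PG=\nabla^PF$. The left side of (S.4) equals $|\mathbb E\langle V,G(V)\rangle|$. Now use the Cauchy–Schwarz inequality and $\mathbb E\|V\|_2^2\lesssim n\alpha^2$. ∎

**Lemma S.6 (Normal Approximation).** Let $V$ be $s$-regular with covariance $\Sigma$, and suppose $\|\kappa_p(V)\|_\flat\lesssim s^P$ for $3\le p\le P$. For independent $g$, the total variation distance between $V+g$ and $\mathcal N(0,\Sigma+I)$ is $\lesssim\sqrt n\,s^P$.

*Proof.* For a Borel set $E$, let $\varphi(x)=\mathbb P(x+g\in E)$. Bessel's inequality for Hermite polynomials gives $\|\nabla^p\varphi\|_F\le\sqrt{p!}$.

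Let $V_t=tV+\sqrt{1-t^2}\,G$, with $G\sim\mathcal N(0,\Sigma)$ independent. Gaussian integration by parts gives
$$\frac d{dt}\mathbb E\varphi(V_t)=\mathbb E\langle V,\nabla\varphi(V_t)\rangle-t\,\langle\Sigma,\mathbb E\nabla^2\varphi(V_t)\rangle.$$
Apply (S.4) to $F(v)=\mathbb E\nabla\varphi(tv+\sqrt{1-t^2}\,G)$. The term $r=1$ cancels the last term above. The other terms and the remainder are $\lesssim\sqrt n\,s^P$. Integrate over $t\in(0,1)$. ∎

**Lemma S.7 (Cancellation).** Let $0<\rho\le1$, and let $Q_p$, $3\le p\le P$, be symmetric tensors of order $p$ with $\|Q_p\|_\flat\lesssim\rho s^p$. There is an $s$-regular $V$ with
$$\|Q_p+\kappa_p(V)\|_\flat\lesssim\rho^2s^p\quad\text{for }3\le p\le P.$$

*Proof.* Put $B_p=-Q_p/(p!\,\rho s^p)$, so that $\|B_p\|_\flat\lesssim1$. With independent standard normal vectors $g_i$, fresh for each $p$, define
$$V_p(t)=g_1+\dots+g_{p-1}+t\,B_p[g_1,\dots,g_{p-1},\cdot\,],\qquad|t|\le1.$$

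We first show that $V_p(t)$ is 1-regular. Its derivative in $g_i$ is the identity plus $t$ times the matrix obtained by contracting $B_p$ with the other $p-2$ vectors. We use the noncommutative Khintchine inequality (Lust-Piquard and Pisier, 1991). For independent standard normal $\gamma_j$ and matrices $M_j$ with at most $n^P$ rows and columns, it states that
$$\Big(\mathbb E\Big\|\sum_j\gamma_jM_j\Big\|_{\rm op}^q\Big)^{1/q}\le C\sqrt{q+P\log n}\ \max\big\{\|[M_1\cdots M_n]\|_{\rm op},\ \|[M_1^{\mathsf T}\cdots M_n^{\mathsf T}]\|_{\rm op}\big\}.$$
Apply it conditionally to one normal vector at a time, as in Haagerup and Pisier (1993). Each application turns a contracted index into a row or column index. After $p-2$ applications only flattenings of $B_p$ remain, which proves regularity.

Fix $3\le r\le P$. The cumulant $\kappa_r(V_p(t))$ is a polynomial in $t$ of degree at most $r$. By Lemma S.5, its $\|\cdot\|_\flat$-norm is $\lesssim1$ on $[-1,1]$. By interpolation, the same holds for each coefficient.

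The constant coefficient is zero because $V_p(0)$ is normal. The linear coefficient follows from the formal identity
$$\frac d{dt}\log\mathbb Ee^{\langle\xi,V_p(t)\rangle}\Big|_{t=0}=B_p[\xi,\dots,\xi],$$
which holds because exponential tilting gives each $g_i$ the mean $\xi$. So this coefficient is $p!\,B_p$ if $r=p$ and zero otherwise. Cumulants of independent vectors add, and $V=s\sum_pV_p(\rho)$ has the required properties. ∎

**Proof of Lemma S.4.** With independent standard normal $g_j$, put $G_0=s^2\sum_ja_jg_j$ and
$$V_0=s^2\sum_ja_j\{s(Z_j-\mathbb EZ)+g_j\}=s^3Y+G_0.$$
This vector is $s^2$-regular, so $\|\kappa_p(V_0)\|_\flat\lesssim s\cdot s^p$. The vector $-s^3Y+G_0$ has the law of $-V_0$. By (S.3), $V_0$ and $-V_0$ have the same cumulants up to order $P$.

Apply Lemma S.7 to these cumulants with $\rho=s$, and add the resulting vector independently. Repeat with $\rho=s^2,s^4,\dots$. After $\lceil\log_2P\rceil$ rounds we have an independent $V'$ such that $V'\pm V_0$ are both $s$-regular, with cumulants of orders $3,\dots,P$ of $\|\cdot\|_\flat$-norm $\lesssim s^P$.

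Their common covariance $\Sigma$ has operator norm $\lesssim s^2$, so $\Sigma\preceq I$ for large $n$. Let $G'\sim\mathcal N(0,I-\Sigma)$ and $g$ be independent of everything else, and put
$$W=G_0+V'+g+G'.$$
By Lemma S.6, both $W\pm s^3Y$ are at distance $\lesssim\sqrt n\,s^P\le n^{-3/2}$ from $\mathcal N(0,2I)$. The distance is therefore at most $n^{-5/4}$ for large $n$. ∎

## S.5 Proof of Proposition 2

**Upper bound.** Let $u$ attain $\omega(m)$, and put $\theta=\max_i|u_i|/\pi_i$. Let $v=Xb+e$ with $e$ $2m$-sparse. The lower eigenvalue bound gives
$$|u^{\mathsf T}e|\le\theta\sqrt{2m}\,\|(\pi_ie_i)_i\|_2\le2m\Lambda\theta\max_i\frac{|(\Pi v)_i|}{\pi_i}.$$
Since $c^{\mathsf T}b=u^{\mathsf T}v-u^{\mathsf T}e$, the seminorm $|u^{\mathsf T}v|+2m\Lambda\theta\max_i|(\Pi v)_i|/\pi_i$ is $2m$-resistant. Its Gaussian mean is at most $\|u\|_2+2m\Lambda\theta\sqrt{2\log2n}$.

**Lower bound.** By norm duality, there is $b$ with $c^{\mathsf T}b=\omega(m)$ and $Xb=z+f$, where $\|z\|_2\le1$ and $\sum_i\pi_i|f_i|\le m$. Let $S=\{i:\pi_i|f_i|\ge1\}$, so that $|S|\le m$.

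Draw independent vectors $f^{(1)},\dots,f^{(m)}$ as follows. For each $i\notin S$, with probability $\pi_i|f_i|/m$, the vector is $\operatorname{sign}(f_i)/\pi_i$ times the $i$th unit vector. With the remaining probability it is zero. Then $e=f1_S+\sum_jf^{(j)}$ is $2m$-sparse and has mean $f$.

Put $u_0=X(X^{\mathsf T}X)^{-1}c$ and $N=N_{2m}$. Resistance gives $N(\Pi e)\ge|u_0^{\mathsf T}e|$. Since $\Pi f=-\Pi z$,
$$\omega(m)-\|u_0\|_2\le u_0^{\mathsf T}f\le\mathbb EN(\Pi e)\le N(\Pi z)+\mathbb EN(\Pi(e-f)).$$
Both $\|u_0\|_2$ and $N(\Pi z)$ are at most $\sqrt{\pi/2}\,\Gamma(2m)$.

By Gaussian symmetrization, the last term is at most $C\,\mathbb EN(\sum_j\gamma_j\Pi f^{(j)})$, with independent standard normal $\gamma_j$. Given the draws, this sum is normal with covariance at most $\Lambda MI$, where $M$ is the largest number of times that any index is drawn. Each count is binomial with mean at most one, so $\mathbb EM\le C\log2n$. The last term is therefore at most $C\sqrt{\Lambda\log2n}\,\Gamma(2m)$. ∎
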